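\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\RevR}{\mathit{RevR}}
\newcommand{\FairR}{\mathit{FairR}}

\title{Near-Optimal Fairness and Revenue Regret for Online Cake Division in Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online cake division, an owner hands $T$ pieces to $n$ agents and observes only what each recipient pays. Ghodsi and Mirfakhar asked when Revenue Regret and Fairness Regret can both be sub-linear, and proposed environments in which no agent dominates the others. We determine the trade-off between the two regrets in these environments, up to logarithmic factors. Suppose that no agent's total valuation exceeds another's by more than $\Delta$ on any time interval. Under a fairness budget $B$ between order $\Delta/n+\log(nT)$ and $T/8$, the optimal Revenue Regret is $\widetilde\Theta(\Delta+T\Delta^2/(n^2B^4))$ against an oblivious adversary and $\widetilde\Theta(\Delta+T\Delta/(nB^3))$ against an adaptive one. For fixed $n$ and $\Delta$, the best simultaneous bounds are therefore $\widetilde\Theta(T^{1/5})$ and $\widetilde\Theta(T^{1/4})$, well below $\sqrt T$. One algorithm attains both trade-offs without knowing $\Delta$, and it respects the fairness budget in every round of every environment. We also show that the earlier algorithm, FRM EXP\_3, can have linear Fairness Regret even when all agents are identical.
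\end{abstract}

\noindent\textbf{Keywords:} cake division $\cdot$ equitability $\cdot$ adversarial bandits $\cdot$ long-term constraints $\cdot$ minimax regret

\section{Introduction}
Cake-cutting asks how a heterogeneous resource should be shared by agents who disagree about the worth of its parts. One classical requirement is equitability: all agents should derive the same value from their own shares. An owner who charges for the resource also wants the total value to be large. The two goals become harder to reconcile when pieces are given away one at a time, before their value is known.

Ghodsi and Mirfakhar \cite{GM} modeled this situation as an adversarial bandit whose arms are the agents. Their \emph{Revenue Regret} compares the owner's income with that of selling everything to the best single agent. Their \emph{Fairness Regret} measures the gap between the best-off and the worst-off agent. They showed that the two cannot always be sub-linear together, and turned to restricted adversaries, called Fine Environments. Their main statements (Theorems 5 and 7 of \cite{GM}) assert sub-linear Fairness Regret, without a rate, for an algorithm called FRM EXP\_3 in two cases: when no agents dominate the others, and when the agents dominate in turn by increasing amounts.

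We measure domination by one number $\Delta$, the largest lead of one agent over another on any time interval. The natural baseline is then the uniform lottery, which has Revenue Regret at most $\Delta$ and Fairness Regret $\widetilde O(1+\Delta/n+\sqrt{T/n})$. The square root comes from sampling noise. Correcting that noise is risky, because the adversary can make the corrections fall on agents whose current valuations are low.

This work finds the price of such corrections. Table~\ref{tab} gives the results. Each entry is both an upper bound and a lower bound, up to constants and powers of $\log(nT)$.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Feedback & Adversary & Revenue Regret with fairness budget $B$ & Best bound on both regrets\\
\midrule
bandit & oblivious & $\Delta+T\Delta^2/(n^2B^4)$ & $\Delta+(T\Delta^2/n^2)^{1/5}$\\
bandit or full & adaptive & $\Delta+T\Delta/(nB^3)$ & $\Delta+(T\Delta/n)^{1/4}$\\
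full & oblivious & $\Delta$ & $\Delta$\\
\bottomrule
\end{tabular}
\caption{Optimal rates for $1\le\Delta\le T$. The first row is the model of \cite{GM}. The third column assumes $C(\Delta/n+\log(nT))\le B\le T/8$ for an absolute constant $C$. For $1\le B\le\Delta/(64n)$, linear Revenue Regret is unavoidable.}
\label{tab}
\end{table}

We first show that a new algorithm is needed. FRM EXP\_3 has linear Fairness Regret on an instance with $\Delta=0$, and no algorithm can meet the second claim of \cite{GM} if the leads are allowed to be linear. We then prove the lower bounds. Next we give the algorithm, Lean to Min, and prove the matching upper bounds. Finally, we combine it with EXP\_3 to obtain a guarantee of the form sought in \cite{GM}: sub-linear Revenue Regret in all environments, together with the near-optimal bound on both regrets in the fine ones.

\subsection{Related Works}
The closest work is \cite{GM}, from which we take the model, the two regrets and the Allocate to Min rule. We know of no later bounds for this pair of regrets.

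Benad\`e et al.\ \cite{BKPP} study envy under adversarial arrivals when valuations are seen before each allocation; see Neoh and Teh \cite{NT} for recent results in that line. Fair division with bandit feedback has mostly been studied for stochastic valuations. Procaccia, Schiffer and Zhang \cite{PSZ} obtain $\widetilde O(T^{2/3})$ regret under fairness in expectation, and Schiffer and Zhang \cite{SZ} improve this to $\widetilde O(\sqrt T)$ for proportionality. Harada, Ito and Sumita \cite{HIS} obtain $\widetilde\Theta(\sqrt T)$ for the max-min objective.

Our problem is also a bandit problem with adversarial long-term constraints. Mannor, Tsitsiklis and Yu \cite{MTY} proved that sub-linear regret and violation are incompatible in general. Later works weaken the benchmark, by requiring feasibility on every window \cite{LDPSM} or by competing with a fraction of the optimum \cite{CCMRG}. Our parameter $\Delta$ is similar in spirit to the window condition. For bandit feedback, Stradi et al.\ \cite{SKCMG} obtain regret $\widetilde O(\sqrt T+C\sqrt T)$ and violation $\widetilde O(\sqrt T+C)$, where $C$ is the total non-stationarity of the constraints. They use a stricter notion of violation and assume strict feasibility. Here the constraints are equalities, and $C$ can be linear even when $\Delta=1$. None of these results gives a rate below $\sqrt T$ for both of our regrets.

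Several ideas in our proofs have precedents. Biasing a random choice linearly against the current imbalance is the idea of the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}, which sees each vector before acting. Hiding a small gap under Gaussian noise common to all arms comes from the lower bounds for switching costs \cite{CDS,DDKP}. Theorem~\ref{thm:stair} uses one prefix with two continuations, as in \cite{MTY}.

\section{Notation and Preliminaries}
There are $n\ge2$ agents and $T>8$ rounds. We put $L=\log(nT)$, and $\widetilde O,\widetilde\Theta$ hide powers of $L$. For $y\in\mathbb R^n$, let $\bar y$ be the average of its coordinates and let $\Pi y=y-\bar y\one$. The coordinatewise product is denoted by $\circ$.

\subsection{Adversarial Bandit Setting}
In round $t$, the adversary fixes the valuations $v_t\in[0,1]^n$ of the current piece. Without seeing them, the owner draws an agent $a_t$ from a distribution $p_t$. That agent receives the piece and pays $v_{t,a_t}$. The owner observes only this payment. For comparison we also consider \emph{full feedback}, where all of $v_t$ is revealed after the round.

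An \emph{oblivious} adversary fixes the whole sequence $v$, called an environment, in advance. An \emph{adaptive} adversary may choose $v_t$ using the earlier rounds and its own randomness. Write
\[
u_{t,i}=\mathbb I\{a_t=i\}\,v_{t,i},\qquad U_t=\sum_{r\le t}u_r,\qquad x_t=\Pi U_t,\qquad V_t=\sum_{r\le t}v_r,\qquad d_t=\Pi v_t,\qquad D_t=\Pi V_t .
\]
A \emph{time cut} is an interval $I=(s,t]$ of rounds, and $V(I)=V_t-V_s$.

\subsubsection{Revenue Regret}
The revenue after $t$ rounds is $\Rev_t=\sum_iU_{t,i}$. We define
\[
R_t=\max_iV_{t,i}-\Rev_t,\qquad \RevR_T=\E R_T .
\]

\subsubsection{Fairness Regret}
Let $G^*$ be the smallest final gap of any offline allocation of the same pieces. The \emph{gap} and the Fairness Regret are
\[
G_t=\max_iU_{t,i}-\min_iU_{t,i},\qquad \FairR_T=\E[G_T-G^*].
\]
Note that $\|x_t\|_\infty\le G_t$. Moreover, for all $i,j$ and $s<t$,
\begin{equation}\label{eq:gain}
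(U_{t,i}-U_{s,i})-(U_{t,j}-U_{s,j})\le G_s+G_t .
\end{equation}

\section{Independent Algorithms}
\subsection{Revenue Maximizing Algorithm}
EXP\_3 \cite{ACFS}, in the form used in \cite{GM}, keeps a score $\hat S_i$ for each agent, initially zero. It samples with probabilities $P_i\propto\exp(\gamma\hat S_i)$, and then adds $1-\mathbb I\{a_t=i\}(1-v_{t,i})/P_i$ to each $\hat S_i$.

\begin{theorem}[{\cite[Theorem 11.1]{LS}}]\label{thm:exp3}
With $\gamma=\sqrt{\log n/(nT)}$, EXP\_3 has $\RevR_T\le2\sqrt{nT\log n}$ in every environment.
\end{theorem}

\subsection{Fairness Minimizing Algorithm}
Allocate to Min \cite{GM} gives the piece to an agent with the smallest $U_{t-1,i}$. Such a step satisfies $G_t\le\max\{G_{t-1},1\}$, since the minimum does not decrease and the recipient ends at most $1$ above the old minimum. In particular, $0\le G^*\le1$ for every sequence.

\subsection{Mixing the Two Algorithms}
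In each round, FRM EXP\_3 takes a step of Allocate to Min with probability $\theta=T^{-1/2}$. Otherwise it takes a step of EXP\_3, including the update of the scores. The following example has no domination at all, so Theorem 5 of \cite{GM} does not hold as stated.

\begin{theorem}\label{thm:frm}
There are environments with two agents and $v_{t,1}=v_{t,2}$ for all $t$ in which FRM EXP\_3 has $\FairR_T=\Omega(T)$.
\end{theorem}
\begin{proof}
Let $v_t=(0,0)$ for $t\le N=\lfloor\alpha T\rfloor$ and $v_t=(1,1)$ afterwards, where $\alpha\le1/2$ is a small constant. Put $\ell=\log(P_1/P_2)$. During the first $N$ rounds, an EXP\_3 step changes $\ell$ by $-\gamma/P_1$ with probability $P_1$ and by $\gamma/P_2$ with probability $P_2$. So $\ell$ is a martingale whose increments have conditional variance at least $4(1-\theta)\gamma^2\ge2\gamma^2$.

Stop it when $|\ell|>1$, let $M$ be the stopped value at time $N$, and put $s^2=\gamma^2N\le\alpha$. The stopped increments are at most $(1+e)\gamma\le4\gamma$ in absolute value. Azuma's inequality gives $\Prb(|M|\ge a)\le2e^{-a^2/(32s^2)}$. Hence $\E M^4\le2^{12}s^4$, and the probability of stopping is at most $2^{-15}$ when $\alpha$ is small. The variance bound then gives $\E M^2\ge s^2$. By the Paley--Zygmund inequality, $\Prb(M^2\ge s^2/2)\ge2^{-14}$. Thus $|\ell_N|\ge s/\sqrt2$ with probability at least $2^{-15}$, and $s$ tends to a positive constant as $T$ grows.

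After round $N$ every payment is $1$, so $\ell$ never changes again. Therefore
\[
\E[G_T\mid\ell_N]\ge(T-N)\big((1-\theta)\tanh(|\ell_N|/2)-\theta\big),
\]
and $\E G_T=\Omega(T)$.
\end{proof}

\section{Fair Revenue Maximizing Algorithm}
\subsection{Impossibility}
In a Fair Monotone Domination Sequence \cite{GM}, the agents lead one after another, and the lead in the $i$th trend is $i$ times the lead in the first. If the leads may be linear in $T$, this pattern is not sufficient for any algorithm.

\begin{theorem}\label{thm:stair}
Let $n=2$ and let $3$ divide $T$. There are two Fair Monotone Domination Sequences such that every algorithm, even with full feedback, has $\FairR_T\ge T/36-1$ or $\RevR_T\ge T/336$ on one of them.
\end{theorem}
\begin{proof}
Put $\tau=T/3$ and $\epsilon=1/14$. Both environments begin with $\tau$ rounds of $(1,1-\epsilon)$. The first continues with $2\tau$ rounds of $(0,\epsilon)$, and the second with $2\tau$ rounds of $(1-\epsilon,1)$. In both, agent 1 leads by $\epsilon\tau$ in the first trend and agent 2 leads by $2\epsilon\tau$ in the second.

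Suppose that $\E G_T\le\tau/12$ in both. Let $\alpha\tau$ be the expected number of pieces that agent 1 receives in the common first trend. Let $2\beta\tau$ be the expected number that agent 2 receives in the second trend of the second environment. Bounding $\E[U_{T,1}-U_{T,2}]$ in the first environment and $\E[U_{T,2}-U_{T,1}]$ in the second gives
\[
2\alpha-1-2\epsilon\le\tfrac1{12},\qquad (1-2\alpha)+2(2\beta-1)-3\epsilon\le\tfrac1{12}.
\]
Hence $\alpha+2\beta\le\frac32+\frac72\epsilon+\frac18=\frac{15}8$. The Revenue Regret in the second environment is then $\epsilon\tau(2-\alpha-2\beta)\ge T/336$.
\end{proof}

\subsection{Fine Environment}
We therefore restrict the size of the leads, and leave their pattern free.

\begin{definition}[$\Delta$-Balance]
An environment is \emph{$\Delta$-balanced} if $V_i(I)-V_j(I)\le\Delta$ for all agents $i,j$ and all time cuts $I$. An adaptive adversary is $\Delta$-balanced if every sequence it can produce is.
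\end{definition}

We assume $1\le\Delta\le T$ from now on. Balance implies $\|D_t-D_s\|_\infty\le\Delta$ for all $s,t$. Domination is described only asymptotically in \cite{GM}, and we take $\Delta=o(T)$ as the precise form of its absence. This class contains all Fair Monotone Domination Sequences, and their mixtures with quasi-uniform periods, whose leads remain $o(T)$. The valuations need not be stationary, and they may differ by $1$ in every round even when $\Delta=1$.

\subsubsection{The Fairness Budget}
An algorithm \emph{has budget $B$} against oblivious (or adaptive) adversaries if $\FairR_T\le B$ against every $\Delta$-balanced adversary of that kind.

\begin{lemma}\label{lem:basic}
Let $1\le B\le T/8$. Consider an algorithm with budget $B$, under either kind of feedback.
\begin{enumerate}
\item[(a)] $\E G_t\le2B$ for every $t$, against every $\Delta$-balanced adversary of the given kind.
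\item[(b)] Some $\Delta$-balanced environment gives $\RevR_T\ge\Delta/8$.
\item[(c)] If $\Delta\ge64nB$, some $\Delta$-balanced environment gives $\RevR_T\ge T/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Set all valuations after round $t$ to zero. This preserves balance and makes $G_T=G_t$. Since $G^*\le1$, we get $\E G_t\le B+1$.

(b) Agent 1 always has value $\frac12+\frac{\Delta}{2T}$ and the others have value $\frac12$. If agent 1 receives $N$ pieces, then $G_T\ge N-T/2$. So $\E N\le3T/4$, and the regret is $\frac\Delta{2T}(T-\E N)\ge\Delta/8$.

(c) Divide time into blocks of length $\lfloor\Delta\rfloor$, the last possibly shorter. There are at most $4T/\Delta$ blocks. Use $(1,0,\dots,0)$ in odd blocks and $(0,1,\dots,1)$ in even blocks. This is $\Delta$-balanced, and $V_{T,1}\ge T/2$. In each block some agent gains nothing, so \eqref{eq:gain} and (a) bound the expected revenue of the block by $4nB$. Hence $\E\Rev_T\le16nBT/\Delta\le T/4$.
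\end{proof}

\subsubsection{Lower Bound for Oblivious Adversaries}
An owner who keeps utilities equal must give more pieces to the agents who currently value them less. We make the differences too small to be detected, so that the owner cannot use the fairness budget to profit from them.

\begin{theorem}\label{thm:lbobl}
There is an absolute constant $c>0$ with the following property. Let $1\le B\le T/8$ and $\Delta\le64nB$. For every bandit algorithm with budget $B$ against oblivious adversaries, some $\Delta$-balanced environment gives
\[
\RevR_T\ge c\left(\Delta+\frac{T\Delta^2}{n^2B^4L^4}\right).
\]
\end{theorem}
\begin{proof}
For a large absolute constant $C$, put
\[
m=\lceil CnB^2L^2\rceil,\qquad \epsilon=\frac{\Delta}{4m}\le\frac{16}{CBL^2}\le\frac14,\qquad \rho^2=\frac1{224L}.
\]
By Lemma~\ref{lem:basic}(b), it suffices to force regret $\Omega(\epsilon^2T)$. If $T<2m$, then $\epsilon^2T\le\Delta$ and that lemma already does so. Assume $T\ge2m$.

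\emph{Construction.} Split the agents into groups $A_k$ of size two, with one group of size three if $n$ is odd. Let $g\in\mathbb R^n$ equal $(1,-1)$ on each pair and $(1,-\frac12,-\frac12)$ on the triple. Form $\lfloor T/(2m)\rfloor\ge T/(4m)$ blocks of $2m$ rounds, and use zero valuations in any remaining rounds. For each block, draw fresh independent uniform signs $\sigma_k$, and put $\xi_i=\sigma_kg_i$ for $i\in A_k$. Let $\omega_t=1$ in the first half of the block and $\omega_t=-1$ in the second half. Set
\[
v_{t,i}=\tfrac12+W_t+\epsilon\,\omega_t\xi_i,
\]
where the $W_t\sim N(0,\rho^2)$ are independent. All agents have the same total value in each block. Also $|V_{t,i}-V_{t,j}|\le2\epsilon m=\Delta/2$ for all $t$, so the sequence is $\Delta$-balanced.

The values lie in $[0,1]$ on the event $\mathcal E=\{\max_t|W_t|\le1/4\}$, and $\Prb(\mathcal E^c)\le2Te^{-7L}\le(nT)^{-6}$. We analyze the unclipped values, and let the algorithm clip its inputs to $[0,1]$. The variable $\Psi=\sum_t(1+|W_t|)$ satisfies $G_t\le\Psi$, $|R_T|\le2\Psi$ and $\E\Psi^2\le4T^2$. By Cauchy--Schwarz,
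\begin{equation}\label{eq:rare}
\E[\Psi\,\mathbb I_{\mathcal A}]\le2T(nT)^{-3}\qquad\text{whenever }\Prb(\mathcal A)\le(nT)^{-6}.
\end{equation}
Applying Lemma~\ref{lem:basic}(a) on $\mathcal E$ and \eqref{eq:rare} on $\mathcal E^c$ gives $\E G_t\le3B$ for all $t$.

\emph{Regret in one block.} Number the rounds of a block $1,\dots,2m$, so that $U_0$ and $G_0$ refer to its start. Put $Y=\sum_t\omega_tu_t=2U_m-U_0-U_{2m}$. The expected regret of the block is $r=-\epsilon\,\E\sum_t\omega_t\xi_{a_t}$. Since $W_t$ is independent of $(\xi,a_t)$ and $\xi_i^2\ge1/4$,
\[
\E\ip\xi Y=\tfrac12\,\E\sum_t\omega_t\xi_{a_t}+\epsilon\,\E\sum_t\xi_{a_t}^2\ge-\frac r{2\epsilon}+\frac{\epsilon m}2 .
\]
Equivalently,
\begin{equation}\label{eq:block}
r\ge\epsilon^2m-2\epsilon\,\E\ip\xi Y .
\end{equation}
We will show that $\E\ip\xi Y\le\epsilon m/4$.

\emph{What the owner can learn.} Write $\ip\xi Y=\sum_k\sigma_kZ_k$ with $Z_k=\sum_{i\in A_k}g_iY_i$. By the choice of $g$, each $|Z_k|$ is at most $\Gamma=G_0+2G_m+G_{2m}$, and $\E\Gamma\le12B$. Let $\mathcal H$ be generated by the algorithm's random seed and all unclipped payments up to the end of the block. Both $Z_k$ and $\Gamma$ are $\mathcal H$-measurable.

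Given the seed and the earlier blocks, each action is a function of the preceding payments. The joint density of the block's payments is thus a product of Gaussian densities. As a function of $\sigma$, it is proportional to $\exp(\sum_k\sigma_kh_k)$, where
\[
h_k=\frac\epsilon{\rho^2}\sum_{t:\,a_t\in A_k}\omega_tg_{a_t}\big(v_{t,a_t}-\tfrac12\big).
\]
Hence $\E[\sigma_k\mid\mathcal H]=\tanh h_k$, and $\E\ip\xi Y\le\E\big[\Gamma\sum_k|\tanh h_k|\big]$.

Let $S_k=\sum_{t:\,a_t\in A_k}\omega_tg_{a_t}W_t$, so that $\sum_k|h_k|\le\epsilon\rho^{-2}(\sum_k|S_k|+2\epsilon m)$. For fixed signs $\nu_k$, the variable $\sum_k\nu_kS_k$ is a sum of the $W_t$ with predictable coefficients in $[-1,1]$. It therefore exceeds $a>0$ with probability at most $e^{-a^2/(4m\rho^2)}$. Take $a=6\rho\sqrt{mnL}$ and a union bound over $\nu$. Outside an event of probability at most $2^ne^{-9nL}\le(nT)^{-6}$, we obtain
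\[
\sum_k|\tanh h_k|\le\sum_k|h_k|\le\frac{6\epsilon\sqrt{mnL}}\rho+\frac{2\epsilon^2m}{\rho^2}.
\]
On the exceptional event we have $\Gamma\sum_k|\tanh h_k|\le4n\Psi$, which contributes at most $2/T^2$ by \eqref{eq:rare}. Using $\epsilon m\ge1/4$,
\[
\frac{\E\ip\xi Y}{\epsilon m}\le\frac{72B}{\rho}\sqrt{\frac{nL}m}+\frac{24B\epsilon}{\rho^2}+\frac8{T^2}
\le72\sqrt{\frac{224}C}+\frac{24\cdot224\cdot16}{CL}+\frac8{T^2}\le\frac14
\]
when $C$ is large.

\emph{Conclusion.} By \eqref{eq:block}, each block contributes at least $\epsilon^2m/2$, so $\E R_T\ge\epsilon^2T/8$. By \eqref{eq:rare}, the event $\mathcal E^c$ accounts for at most $1/(2T^2)$ of this. That is at most $\epsilon^2T/16$, because $\epsilon\ge1/(2T)$ and $T\ge2m\ge32$. So some fixed sequence in $\mathcal E$ has Revenue Regret at least $\epsilon^2T/16$.
\end{proof}

\subsubsection{Lower Bound for Adaptive Adversaries}
An adaptive adversary has no need to hide anything. It raises the valuations of the agents who have recently been lucky, and these are the agents whom a fair owner must avoid.

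\begin{theorem}\label{thm:lbad}
There is an absolute constant $c>0$ with the following property. Let $1\le B\le T/8$ and $\Delta\le64nB$. For every algorithm with budget $B$ against adaptive adversaries, even with full feedback, some $\Delta$-balanced adaptive adversary gives
\[
\RevR_T\ge c\left(\Delta+\frac{T\Delta}{nB^3}\right).
\]
\end{theorem}
\begin{proof}
Put $H=\lceil384B\rceil$, $m=16nH^2$ and $\kappa=\Delta/(4Hm)$. By Lemma~\ref{lem:basic}(b), it suffices to force regret $\Omega(\kappa T)$. We may assume $T\ge2m$, since otherwise $\kappa T\le\Delta$.

\emph{Construction.} Use blocks of $2m$ rounds as before, and number the rounds within a block. Let the $W_t$ be independent uniform signs. During the first half, the adversary keeps a vector of counters $S_t$, with $S_0=0$. In round $t$ it adds $W_t$ to the counter of $a_t$, unless that counter already equals $\pm H$. The valuations are
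\[
v_{t,i}=\tfrac12+\tfrac14W_t+d_{t,i},\qquad
d_t=\begin{cases}\kappa\,\Pi S_{t-1},&t\le m,\\ -\kappa\,\Pi S^*,&t>m,\end{cases}
\qquad S^*=\frac1m\sum_{t=1}^mS_{t-1}.
\]
Here $\|d_t\|_\infty\le2\kappa H\le1/8$, so the values lie in $[1/8,7/8]$. The vectors $d_t$ sum to zero over the block, and $|V_{t,i}-V_{t,j}|\le2\kappa Hm=\Delta/2$. So the adversary is $\Delta$-balanced, and $\E G_t\le2B$ for all $t$.

\emph{The counters move often.} Let $N_i$ be the number of pieces that agent $i$ receives in the first half, and let $\tau_i$ be the number of moves of its counter. The revenue of this half is at least $m/8$. So \eqref{eq:gain} gives $N_i\ge2H^2-G_0-G_m$, and Markov's inequality gives $\Prb(N_i\ge H^2)\ge1/2$. On that event, either $|S_{m,i}|=H$ or $\tau_i=N_i\ge H^2$. Since $\E S_{m,i}^2=\E\tau_i$, each alternative has probability at most $\E\tau_i/H^2$. Hence $\E\tau_i\ge H^2/4$.

\emph{Regret in one block.} The sign $W_t$ is independent of the past and of $a_t$. So $\E\ip{d_t}{u_t}\ge\frac12\E d_{t,a_t}$, and the expected regret of the block is
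\[
r=-\E\sum_td_{t,a_t}\ge-2\,\E\sum_t\ip{d_t}{x_t-x_{t-1}}.
\]
For the first half, we use
\[
\sum_{t\le m}\ip{S_{t-1}}{x_t-x_{t-1}}=\ip{S_m}{x_m}-\sum_{t\le m}\ip{S_t-S_{t-1}}{x_{t-1}}-\sum_{t\le m}\ip{S_t-S_{t-1}}{x_t-x_{t-1}}.
\]
The first term on the right has expectation at most $2nHB$, and the second has expectation zero. In the third, a round in which a counter moves contributes $(1-1/n)W_tv_{t,a_t}$, whose conditional expectation is at least $1/8$. The third sum thus has expectation at least $nH^2/32$.

For the second half, $\E\sum_{t>m}\ip{d_t}{x_t-x_{t-1}}=-\kappa\,\E\ip{S^*}{x_{2m}-x_m}\le4\kappa nHB$. Together,
\[
r\ge2\kappa\left(\frac{nH^2}{32}-6nHB\right)\ge\frac{\kappa nH^2}{32}.
\]
Summing over at least $T/(4m)$ blocks gives $\RevR_T\ge\kappa T/2048$.
\end{proof}

\subsection{Lean to Min}
The algorithm tilts the uniform lottery slightly toward the agents who are behind. It takes a step of Allocate to Min only when the budget is nearly exhausted. Fix $K=5\cdot10^4$; we have not optimized constants.

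\begin{algorithm}[h]
\caption{Lean to Min, with budget $B\ge2KL$}
\begin{algorithmic}
\State Set $\eta=KL/B^2$ and $U_0=0$
\For{$t=1,2,\dots,T$}
\State $q_t=(\one-\eta x_{t-1})/n$, where $x_{t-1}=\Pi U_{t-1}$
\If{$G_{t-1}\le B-1$}
\State Sample $a_t\sim q_t$
\Else
\State Choose $a_t\in\arg\min_iU_{t-1,i}$
\EndIf
\State Observe the payment and update $U_t$
\EndFor
\end{algorithmic}
\end{algorithm}

A sampled step increases the gap by at most $1$, and the other kind of step gives $G_t\le\max\{G_{t-1},1\}$. So $G_t\le B$ always. Since $\eta B\le1/2$, it follows that $q_t$ is a probability vector with entries in $[\frac1{2n},\frac3{2n}]$.

\subsubsection{Stability}
The pull of the tilt on an agent is proportional to that agent's valuation, which may vanish for long periods. The next lemma shows that the disturbances are then small as well. It is deterministic, and we will apply it both to the realized utilities and to their expectations.

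\begin{lemma}\label{lem:stab}
Let $v$ be $\Delta$-balanced, and let $32\Delta/n\le X\le1/\eta$. Let $b_1,\dots,b_T\in[0,X/8]^n$ and $y_t=\Pi\sum_{r\le t}b_r$. Suppose that
\begin{equation}\label{eq:hyp}
\left|\sum_{r\in I}\Big(b_{r,j}-\frac{(1-\eta y_{r-1,j})v_{r,j}}n\Big)\right|\le\frac X{16}\Big(1+\frac{\eta V_j(I)}n\Big)
\end{equation}
holds for every agent $j$ and every time cut $I=(s,t]$ with $\max_{r<t}\|y_r\|_\infty\le X$. Then $\|y_t\|_\infty\le X$ for all $t$.
\end{lemma}
\begin{proof}
Suppose not, and let $t$ be the first time at which $\sigma y_{t,i}>X$ for some agent $i$ and sign $\sigma$. Let $s$ be the smallest index such that $\sigma y_{r,i}>X/2$ for all $s\le r\le t$. A coordinate of $y$ moves by at most $X/8$ per round, so $\sigma y_{s,i}\le5X/8$. Hence $s<t$ and
\begin{equation}\label{eq:rise}
\sigma(y_{t,i}-y_{s,i})>3X/8 .
\end{equation}
Put $I=(s,t]$, $\delta=\Delta/n$ and $w=\eta\bar V(I)/n$. Balance gives $|\eta V_j(I)/n-w|\le\eta\delta$ for all $j$. Let $E_j$ be the sum inside the absolute value in \eqref{eq:hyp}. Subtracting the average over the agents gives
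\begin{equation}\label{eq:four}
y_{t,i}-y_{s,i}=\frac{V_i(I)-\bar V(I)}n-\frac\eta n\sum_{r\in I}y_{r-1,i}v_{r,i}+\frac\eta{n^2}\sum_{r\in I}\ip{y_{r-1}}{v_r}+(E_i-\bar E).
\end{equation}
We multiply by $\sigma$ and bound the four terms, using $\eta X\le1$. The first is at most $\delta$. The second is at most $-\frac X2(w-\eta\delta)\le-\frac X2w+\frac\delta2$. The fourth is at most $\frac X8(1+w)+\frac\delta{16}$.

For the third, the coordinates of $y_{r-1}$ sum to zero, so we may replace $v_r$ by $d_r$. Summation by parts gives
\[
\sum_{r\in I}\ip{y_{r-1}}{d_r}=\ip{y_s}{D_t-D_s}+\sum_{r\in I}\ip{b_r}{D_t-D_r}.
\]
This is at most $nX\Delta+\Delta\sum_{r\in I}\|b_r\|_1$ in absolute value. Summing \eqref{eq:hyp} over $j$ shows that $\sum_{r\in I}\|b_r\|_1\le2\bar V(I)+\frac{nX}{16}(1+w)$. So the third term is at most $\delta+\delta(2w+\frac{1+w}{16})\le3\delta(1+w)$.

Adding the four bounds and using $\delta\le X/32$, we get
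\[
\sigma(y_{t,i}-y_{s,i})\le\Big(5\delta+\frac X8\Big)(1+w)-\frac X2w\le\frac{9X}{32}(1+w)-\frac X2w\le\frac{9X}{32}.
\]
This contradicts \eqref{eq:rise}.
\end{proof}

We also need a standard martingale bound. Let $\zeta_r\in[0,1]$ be adapted variables with conditional means $\mu_r$, and let $0<\lambda\le1$. From $e^a\le1+a+a^2$ for $|a|\le1$, the conditional expectation of $e^{\pm\lambda(\zeta_r-\mu_r)}$ is at most $e^{\lambda^2\mu_r}$. By Markov's inequality, for a fixed time cut $I$, with probability at least $1-2e^{-5L}$,
\begin{equation}\label{eq:mart}
\Big|\sum_{r\in I}(\zeta_r-\mu_r)\Big|\le\lambda\sum_{r\in I}\mu_r+\frac{5L}\lambda .
\end{equation}
From now on, put $\varphi=(nT)^{-3}$.

\begin{lemma}\label{lem:guard}
Against any $\Delta$-balanced adversary with $\Delta\le nB/100$, with probability at least $1-\varphi$, Lean to Min has $G_t\le B-1$ and $p_t=q_t$ for all $t$.
\end{lemma}
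\begin{proof}
Take $X=B/3$ and $\lambda=\eta X/64$. Apply \eqref{eq:mart} to $\zeta_r=u_{r,j}$ and $\mu_r=p_{r,j}v_{r,j}$, for all agents and all time cuts. The total failure probability is at most $2nT^2e^{-5L}\le\varphi$. Assume that none of these bounds fails.

Let $I=(s,t]$ satisfy $\max_{r<t}\|x_r\|_\infty\le X$. The gaps before time $t$ are at most $2B/3\le B-1$, so $p_r=q_r$ on $I$. Since $q_{r,j}\le2/n$, the right side of \eqref{eq:mart} is at most
\begin{equation}\label{eq:slack}
\frac X{32}\cdot\frac{\eta V_j(I)}n+\frac{2880X}K\le\frac X{32}\cdot\frac{\eta V_j(I)}n+\frac X{16}.
\end{equation}
Thus \eqref{eq:hyp} holds for $b_r=u_r$. Lemma~\ref{lem:stab} gives $\|x_t\|_\infty\le B/3$ for all $t$, and the claim follows.
\end{proof}

\subsubsection{Regret Analysis}
The tilt is proportional to $\eta$. The next lemma shows that the cost which accumulates over time is proportional to $\eta^2$.

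\begin{lemma}\label{lem:reg}
Put $z_r=u_r-q_r\circ v_r$ and $c_r=\one+\eta D_r/n$. On every $\Delta$-balanced sequence, Lean to Min satisfies, for all $t$,
\[
R_t\le2\Delta+\frac{\eta^2}{n^2}\sum_{r\le t}\ip{x_{r-1}}{v_r\circ D_r}-\sum_{r\le t}\ip{z_r}{c_r}.
\]
\end{lemma}
\begin{proof}
The payment in round $r$ is $\bar v_r-\frac\eta n\ip{x_{r-1}}{d_r}+\ip{z_r}\one$, and $\max_iV_{t,i}\le\bar V_t+\Delta$. So
\begin{equation}\label{eq:first}
R_t\le\Delta+\frac\eta n\sum_{r\le t}\ip{x_{r-1}}{d_r}-\sum_{r\le t}\ip{z_r}\one .
\end{equation}
We have $x_r-x_{r-1}=\frac1nd_r-\frac\eta n\Pi(x_{r-1}\circ v_r)+\Pi z_r$ and $\Pi D_r=D_r$. Summation by parts therefore gives
\begin{align*}
\sum_{r\le t}\ip{x_{r-1}}{d_r}&=\ip{x_t}{D_t}-\sum_{r\le t}\ip{x_r-x_{r-1}}{D_r}\\
&=\ip{x_t}{D_t}-\frac1n\sum_{r\le t}\ip{d_r}{D_r}+\frac\eta n\sum_{r\le t}\ip{x_{r-1}}{v_r\circ D_r}-\sum_{r\le t}\ip{z_r}{D_r}.
\end{align*}
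Here $\sum_{r\le t}\ip{d_r}{D_r}=\frac12\|D_t\|_2^2+\frac12\sum_{r\le t}\|d_r\|_2^2\ge0$. Also $\frac\eta n\ip{x_t}{D_t}\le\eta B\Delta\le\Delta$. Substituting into \eqref{eq:first} proves the lemma.
\end{proof}

An adaptive adversary can align $D_r$ with $x_{r-1}$, whose entries may be of order $B$. An oblivious adversary can only align it with $\E x_{r-1}$, whose entries turn out to be $O(\Delta/n)$. This accounts for the two different exponents.

\begin{theorem}\label{thm:ub}
Let $B\ge2KL$. Against every adversary, balanced or not, Lean to Min has $G_t\le B$ in every round, and hence $\FairR_T\le B$. Against a $\Delta$-balanced adversary with $1\le\Delta\le nB/100$,
\[
\RevR_T\le
\begin{cases}
3\Delta+32K^2L^2\,\dfrac{T\Delta^2}{n^2B^4}&\text{if the adversary is oblivious,}\\[3mm]
3\Delta+K^2L^2\,\dfrac{T\Delta}{nB^3}&\text{if the adversary is adaptive.}
\end{cases}
\]
\end{theorem}
\begin{proof}
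The bound on the gap was shown after the algorithm. Given the past and $v_r$, the mean of $z_r$ is $(p_r-q_r)\circ v_r$. By Lemma~\ref{lem:guard}, this vanishes with probability at least $1-\varphi$. Since $c_r\in[0,2]^n$, we get $|\E\ip{z_r}{c_r}|\le2\varphi$. As $2\varphi T\le1\le\Delta$, Lemma~\ref{lem:reg} gives
\begin{equation}\label{eq:exp}
\RevR_T\le3\Delta+\frac{\eta^2}{n^2}\sum_{r\le T}\E\ip{x_{r-1}}{v_r\circ D_r}.
\end{equation}
Each inner product is at most $nB\Delta$, which proves the adaptive bound.

Now let $v$ be fixed in advance. Put $b_r=\E u_r$, $y_r=\E x_r$ and $X=32\Delta/n\le B\le1/\eta$. Because $q_r$ is affine in $x_{r-1}$,
\[
\Big|b_{r,j}-\frac{(1-\eta y_{r-1,j})v_{r,j}}n\Big|=|\E z_{r,j}|\le\varphi .
\]
So \eqref{eq:hyp} holds, since $\varphi T\le1/n\le X/16$. Also $0\le b_{r,j}\le2/n+\varphi\le X/8$. Lemma~\ref{lem:stab} now gives $\|\E x_r\|_\infty\le32\Delta/n$ for all $r$. The vector $v_r\circ D_r$ is deterministic, so each expectation in \eqref{eq:exp} is at most $32\Delta^2$. This proves the oblivious bound.
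\end{proof}

\subsubsection{Full Feedback}
Against an oblivious adversary, the polynomial dependence on $T$ is caused by bandit feedback alone. With full feedback, the owner can separate sampling noise from true differences in valuation and correct only the noise.

\begin{theorem}\label{thm:full}
Let $B\ge2KL$ and $\Delta\le nB/100$. With full feedback, run Lean to Min with
\[
q_t=\big(\one-\eta(x_{t-1}-D_{t-1}/n)\big)/n .
\]
In every $\Delta$-balanced environment, $G_t\le B$ for all $t$ and $\RevR_T\le\Delta+1$.
\end{theorem}
\begin{proof}
The gap bound is unchanged, and $q_t$ is a probability vector with entries at most $2/n$. The new term adds at most $\frac\Delta n\cdot\frac{\eta V_j(I)}n\le\frac X{32}\cdot\frac{\eta V_j(I)}n$ to the error in \eqref{eq:slack}. So \eqref{eq:hyp} still holds, and Lemma~\ref{lem:guard} remains valid. Defining $z_t$ with the new $q_t$, we get $\|\E z_t\|_1\le2\varphi$.

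The vector $e_t=\E x_t-D_t/n$ has coordinate sum zero and satisfies
\[
e_t=e_{t-1}-\tfrac\eta n\Pi(v_t\circ e_{t-1})+\Pi\,\E z_t,\qquad e_0=0 .
\]
On vectors with coordinate sum zero, the map $e\mapsto\Pi(v_t\circ e)$ is symmetric with eigenvalues in $[0,1]$. Hence $\|e_t\|_2\le\|e_{t-1}\|_2+2\varphi$, and so $\|e_t\|_2\le2\varphi T$. The expected payment in round $t$ is $\bar v_t-\frac\eta n\ip{e_{t-1}}{v_t}+\ip{\E z_t}\one\ge\bar v_t-4\varphi T$. Summing gives $\E\Rev_T\ge\bar V_T-1\ge\max_iV_{T,i}-\Delta-1$.
\end{proof}

\subsection{Both Regrets at the Same Time}
We now choose the budget so as to minimize the larger of the two regrets.

\begin{theorem}\label{thm:main}
Let $1\le\Delta\le T$. The infimum over algorithms of the supremum over $\Delta$-balanced adversaries of $\max\{\RevR_T,\FairR_T\}$ is
\begin{enumerate}
\item[(a)] $\widetilde\Theta\big(\Delta+(T\Delta^2/n^2)^{1/5}\big)$ for oblivious adversaries and bandit feedback;
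\item[(b)] $\widetilde\Theta\big(\Delta+(T\Delta/n)^{1/4}\big)$ for adaptive adversaries and either kind of feedback;
\item[(c)] $\widetilde\Theta(\Delta)$ for oblivious adversaries and full feedback.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $B_0=2KL+100\Delta/n$. For the upper bound in (a), apply Theorem~\ref{thm:ub} with
\begin{equation}\label{eq:Bstar}
B^*=B_0+(L^2T\Delta^2/n^2)^{1/5}.
\end{equation}
Both regrets are then $O(\Delta+B^*)$. For (b), use the budget $B_0+(L^2T\Delta/n)^{1/4}$. For (c), apply Theorem~\ref{thm:full} with $B_0$.

For the lower bounds, suppose that an algorithm keeps both regrets at most $M$, and put $B=\max\{M,1\}$. All three rates are at most $2T$, so we may assume $M\le T/8$. Lemma~\ref{lem:basic}(b) gives $M\ge\Delta/8$, which proves (c) and shows $B\le8M$. Lemma~\ref{lem:basic}(c) shows $\Delta<64nB$. Theorem~\ref{thm:lbobl} now gives $M^5=\Omega(T\Delta^2/(n^2L^4))$ in case (a), and Theorem~\ref{thm:lbad} gives $M^4=\Omega(T\Delta/n)$ in case (b).
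\end{proof}

In an unbalanced environment, one of the two goals may have to be abandoned. Lean to Min keeps fairness, whereas the algorithm of \cite{GM} was designed to keep revenue. That choice is also compatible with the rate in (a).

\begin{theorem}\label{thm:safe}
For every $1\le\Delta\le T$ there is a bandit algorithm with $\RevR_T=O(\Delta+\sqrt{nTL})$ in every environment, and with
\[
\max\{\RevR_T,\FairR_T\}=O\big(\Delta+L+(L^2T\Delta^2/n^2)^{1/5}\big)
\]
in every $\Delta$-balanced environment.
\end{theorem}
\begin{proof}
Run Lean to Min with the budget $B=B^*$ of \eqref{eq:Bstar}. If $T<nL$, nothing more is needed, since $\RevR_T\le T\le\sqrt{nTL}$. Otherwise, put
\[
\hat V_{t,i}=\sum_{r\le t}\frac{u_{r,i}}{q_{r,i}},\qquad \Lambda=2\Delta+(K^2+16)\sqrt{nTL}.
\]
Let $\tau$ be the first time at which $G_\tau>B-1$ or $\max_i\hat V_{\tau,i}-\Rev_\tau>\Lambda$, with $\tau=T$ if there is none. After round $\tau$, start a fresh copy of EXP\_3 on the remaining rounds.

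\emph{Arbitrary environments.} Through round $\tau$ we have $p_r=q_r$, with entries at least $1/(2n)$. So $\hat V_{\tau,i}-\Rev_\tau\le\Lambda+2n$ for every $i$, and optional stopping gives $\E\hat V_{\tau,i}=\E V_{\tau,i}$. Apply this to the best agent, and apply Theorem~\ref{thm:exp3} conditionally on the first $\tau$ rounds. We obtain $\RevR_T\le\Lambda+2n+2\sqrt{nT\log n}=O(\Delta+\sqrt{nTL})$.

\emph{Balanced environments.} Consider Lean to Min run for all $T$ rounds without switching. With probability at least $1-3\varphi$, the following three statements hold for all $t$ and $i$.
\begin{enumerate}
\item $G_t\le B-1$ and $p_t=q_t$. This is Lemma~\ref{lem:guard}.
\item $\hat V_{t,i}\le V_{t,i}+11\sqrt{nTL}$. This follows from the first statement and \eqref{eq:mart}, with $\zeta_r=u_{r,i}/(2nq_{r,i})$, $\lambda=\sqrt{nL/T}$ and a union bound.
\item $-\sum_{r\le t}\ip{u_r-p_r\circ v_r}{c_r}\le5\sqrt{TL}$. This is the maximal form of Azuma's inequality, as the increments lie in $[-2,2]$.
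\end{enumerate}
The middle term in Lemma~\ref{lem:reg} is at most
\[
\frac{K^2L^2T\Delta}{nB^3}\le K^2L^{4/5}T^{2/5}n^{1/5}\le K^2\sqrt{nTL},
\]
where we used \eqref{eq:Bstar} and $L^3\le2nT$. So on this event $\max_i\hat V_{t,i}-\Rev_t\le\Lambda$ for all $t$, and no switch occurs. The gap and the revenue lie in $[0,T]$, so each regret differs from that of Lean to Min by at most $3\varphi T\le1$.
\end{proof}

\section{Conclusion}
We determined, up to logarithmic factors, how much revenue a given level of fairness costs in online cake division when no agent dominates by more than $\Delta$. In the original bandit model, with $n$ and $\Delta$ fixed, both regrets can be $\widetilde O(T^{1/5})$, and this exponent cannot be lowered. It becomes $1/4$ against an adaptive adversary, and it drops to zero with full feedback against an oblivious one. Outside the balanced environments, the owner can choose to keep either the fairness guarantee or sub-linear Revenue Regret.

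Two questions remain open. Our bounds do not identify the correct powers of $\log(nT)$. Also, although environments with linear leads are hard as a class, we have not classified the special families among them on which both regrets can be sub-linear.

\end{document}
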